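# Sharp Convergence Conditions and Error Estimates for Solving Absolute Value Equation using Smoothing Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abdallah, Haddou and Migot approximate a solvable absolute value equation by concave problems with a smoothing parameter $r$ and a relaxation parameter $g(r)\to0$. They show that global minimizers approach the solution set with error $O(g(r))$, provided that $g(r)/r\to\infty$. For each dimension $N\ge2$ and each of their smoothing functions, we replace this hypothesis by a necessary and sufficient condition. We do so first for all solvable equations, and then for almost all solvable right-hand sides. In the first case the error $O(r)$ becomes attainable. In the second, one can attain $O(r^p)$ for any $p<2$ with the function $t/(1+t)$, and $O(\exp(-r^{-p}))$ for any $0<p<1$ with $1-\exp(-t)$. For nonzero right-hand sides, the error in the variables of the concave problem is eventually at least $g(r)$. We also characterize when the limits are always sparsest solutions, and give a version for inexact minimizers.

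**Keywords:** absolute value equation; smoothing function; concave minimization; sharp threshold; error estimate

**AMS Subject Classification:** 90C33; 90C26; 65K05

## 1 Introduction

The subject of this paper is the absolute value equation

$$(AVE)\qquad Ax-|x|=b,$$

which is the case $m=N$, $B=-I$ of

$$(GAVE)\qquad Ax+B|x|=b,\qquad A,B\in\mathbb R^{m\times N},\ b\in\mathbb R^m .$$

Deciding solvability is NP-hard [3], whereas (AVE) has exactly one solution when the singular values of $A$ exceed 1 [2]. See [4] for a survey. The error bounds of [6], the smoothing methods of [7, 8] and the projected-gradient method of [9] rest on regularity or $P_0$-type conditions. Concave minimization applies to every solvable equation. Mangasarian [5] uses a piecewise linear objective, and Abdallah, Haddou and Migot [1] use a smooth one. We determine exactly when the latter scheme converges, and how fast.

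Write $x=u-v$, $z=(u,v)$ and $Ez=A(u-v)+B(u+v)$. Then (GAVE) reads

$$Ez=b,\qquad u\ge0,\quad v\ge0,\quad u\perp v .$$

A *smoothing function* is a continuous concave function $\theta:[0,\infty)\to[0,1)$ with $\theta(0)=0$ and $\theta(\infty)=1$. It is strictly increasing and subadditive. The standard examples are

$$\theta^1(t)=\frac t{1+t},\qquad \theta^2(t)=1-\exp(-t).$$

We put $\psi=1-\theta$, $\theta_r(t)=\theta(t/r)$ and $\psi_r(t)=\psi(t/r)$.

Let $e$ be the vector of ones, $w=(|A|+|B|)e$ and $M\in(0,\infty]$. Let $g=g(r)>0$ tend to 0 with $r$. The problem of [1], written for (GAVE), is

$$(P_r)\qquad \min_{z\in X_g}\ F_r(z)=\sum_{i=1}^N\big(\theta_r(u_i)+\theta_r(v_i)-1\big),$$

where

$$X_g=\{z:\ |Ez-b|\le gw,\quad u+v\ge ge,\quad 0\le u,v\le Me\}.$$

For (AVE) with a nonempty bounded solution set, Theorems 2.4, 2.6 and 3.4 of [1] state the following: if $g(r)/r\to\infty$, then limit points of global minimizers are solutions, and the error is $O(g(r))$. Every rate obtained in this way is slower than $r$. Statement numbers refer to the first version of [1]. A later version announces that no extra hypothesis on the solution set is needed, so we do not count the removal of boundedness as new.

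Our main results, Theorems 2.5 and 2.6, give necessary and sufficient conditions for convergence of the global minimizers, for every $\theta$ and every $N\ge2$. For the standard functions they read as follows.

| | All solvable equations | Every $A$, almost every solvable $b$ in (AVE) |
|---|---|---|
| $\theta^1$ | $\big(g-(N-2)r\big)/r^2\to+\infty$ | $g/r^2\to+\infty$ |
| $\theta^2$ | $h=g-r\ln(N-1)$ is eventually positive and $r\ln h\to0$ | $r\ln g\to0$ |

When the scheme converges and $b\ne0$, we show that the error in $z$ has exact order $g(r)$. The table therefore lists all the attainable rates.

We use the finiteness of the vertex set of a polyhedron. This is a classical device for concave approximations of the counting function [10, 11], and [10] uses it to obtain solutions of minimum support. Here the polyhedron moves with $r$.

Section 2 contains the convergence conditions and Section 3 the error estimates. Section 4 treats finite termination, inexact minimizers and local minimizers.

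## 2 Convergence

Throughout, $N\ge2$, and $r$ is small enough that $g\le M$. We denote by $S$ the set of solutions with $\|x\|_\infty\le M$. **We assume that $S\neq\emptyset$**, and call the equation *solvable*. After deleting trivial equations we have $w>0$. We use the norm $\|z\|=\max_i(|u_i|+|v_i|)$, for which

$$|Ez|\le\|z\|\,w. \tag{1}$$

Let $S_r$ be the set of global minimizers of $(P_r)$. Let $\Omega$ be the set of limits of sequences $z^k\in S_{r_k}$ with $r_k\to0$. Passing to the limit in the constraints gives $\Omega\subset X_0$. For $z\in X_0$, put

$$d(z)=\#\{i:u_iv_i>0\},\qquad s(z)=\#\{i:u_i+v_i>0\}.$$

Thus $z$ has $d(z)+s(z)$ positive entries. The set $Z=\{z\in X_0:d(z)=0\}$ consists of the pairs $(x^+,x^-)$ with $x\in S$. We say that *the scheme converges* if $\Omega\subset Z$.

For (AVE), a point of $X_0\setminus Z$ never gives a solution, because $Ax-|x|-b=2\min(u,v)$ on $X_0$.

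Given $y\in X_0$, let $y^{[g]}$ be the point obtained as follows: in each pair whose sum is less than $g$, raise a larger entry until the sum equals $g$.

**Lemma 2.1.** *Let $y\in X_0$. Then $y^{[g]}\in X_g$, and every $z\in X_g$ satisfies*

$$F_r(z)\ \ge\ d(y)-(N-s(y))\,\psi_r(g)-\sum_{j:\,y_j>0}\psi_r(z_j), \tag{2}$$

*where $j$ ranges over the $2N$ entries. Equality holds for $z=y^{[g]}$ if no positive entry of $y$ is less than $g$.*

*Proof.* We have $\|y^{[g]}-y\|\le g$, and the raised entries are at most $g\le M$. Hence (1) gives $y^{[g]}\in X_g$.

In $F_r(z)$, a pair on which $y$ vanishes contributes at least $\theta_r(g)-1=-\psi_r(g)$, by subadditivity. A pair on which $y$ has a single positive entry $y_j$ contributes at least $-\psi_r(z_j)$. Any other pair contributes $1-\psi_r(u_i)-\psi_r(v_i)$. Adding these gives (2). In the stated case each bound is an equality. $\square$

Write $X_g=\{z:Gz\le f+gf'\}$. A *basis* is a set $J$ of $2N$ linearly independent rows of $G$, and we put

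$$z_J(g)=G_J^{-1}(f_J+gf'_J).$$

Every vertex of $X_g$ has this form.

**Theorem 2.2.** *The set $S_r$ contains a vertex of $X_g$. There are $r_0>0$ and a constant $K$, the latter depending only on $A$ and $B$, such that the sets $S_r$ with $r<r_0$ are uniformly bounded and*

$$\operatorname{dist}(z,\Omega)\le Kg(r)\qquad\text{for all } z\in S_r,\ r<r_0 .$$

*Proof.* The polyhedron $X_g$ is nonempty and lies in $\mathbb R^{2N}_+$. Each of its points is therefore a convex combination of vertices plus a nonnegative vector. The function $F_r$ is concave and strictly increasing in each entry. So its minimum is attained at a vertex, and every minimizer is a convex combination of vertices.

For a nonempty set $\mathcal I$ of bases, let $Q_{\mathcal I}(g)=\operatorname{conv}\{z_J(g):J\in\mathcal I\}$. A concave function that attains its minimum over a polytope at a relative interior point is constant on that polytope. Hence every $z\in S_r$ satisfies $z\in Q_{\mathcal I}(g(r))\subset S_r$ for some $\mathcal I$.

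Call $\mathcal I$ *recurrent* if $Q_{\mathcal I}(g(r))\subset S_r$ for arbitrarily small $r$. In that case $Q_{\mathcal I}(0)\subset\Omega$. There are finitely many sets $\mathcal I$. We can thus choose $r_0$ such that, for $r<r_0$, we have $g(r)\le1$ and the inclusion $Q_{\mathcal I}(g(r))\subset S_r$ holds only for recurrent $\mathcal I$.

Both claims follow with $K=\max_J\|G_J^{-1}f'_J\|$. If we always include the rows of the upper bounds in this maximum, then $K$ depends only on $A$ and $B$. $\square$

Two more lemmas are needed for the convergence theorems. The first compares a limit point with an arbitrary point of $X_0$. Put

$$V_r(z,t)=d(z)+s(z)\,\psi_r(g)-\big(d(z)+s(z)\big)\psi_r(t).$$

**Lemma 2.3.** *Suppose that $r_k\to0$, $z^k\in S_{r_k}$ and $z^k\to\bar z\ne0$. Let $y\in X_0$. Let $t>0$ be strictly less than every positive entry of $\bar z$, and let $t'>0$ be at least every entry of $y$. Then, for $r=r_k$ with $k$ large,*

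$$V_r(\bar z,t)<V_r(y,t').$$

*Proof.* For large $k$ we have $z^k_j>t$ whenever $\bar z_j>0$. Lemma 2.1, applied first to $\bar z$ and then to $y$, gives

$$V_r(\bar z,t)-N\psi_r(g)<F_r(z^k)\le F_r(y^{[g]})\le V_r(y,t')-N\psi_r(g).\qquad\square$$

The second lemma provides equations whose solutions have only large components, while $X_0$ contains a small noncomplementary point.

**Lemma 2.4.** *Let $0<\delta<L$ and $\varepsilon=\delta/(14L)$. Consider the (AVE)*

$$\begin{cases}(1-\varepsilon)(3x_2-2x_1)-|x_1|=b_1,\\ 2x_j-x_1-|x_j|=b_j,& 2\le j\le N,\end{cases} \tag{3}$$

*where $b_1\le-\delta$, $|b_2|\le\delta/6$, and $|b_j|\le\delta$ for $j\ge3$. Its solution set is nonempty and bounded, and every component of every solution has modulus greater than $L$. Moreover, let $M\le\infty$ be any bound on the solutions.*

*(a) For $b=-2\delta e_1$, the set $X_0$ contains $y=(\delta e_1,\delta e_1)$, and $d(y)=s(y)=1$.*

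*(b) For all $b$ in a nonempty open subset of the above range, $X_0$ contains a point $y$ with entries at most $\delta$, $d(y)=1$ and $s(y)=N-1$.*

*Proof.* For $j\ge2$, equation $j$ is equivalent to $3x_j=2(x_1+b_j)+|x_1+b_j|$. Hence $3x_2-2x_1=|x_1|+\xi(x_1)$, where $\xi$ is continuous and $|\xi|\le3|b_2|$. The first equation becomes

$$\varepsilon|x_1|=-b_1+(1-\varepsilon)\xi(x_1).$$

The right side is continuous, bounded and at least $\delta/2$. So solutions exist, form a bounded set, and satisfy $|x_1|\ge7L$. It follows that $|x_j|\ge|x_1+b_j|/3>L$ for $j\ge2$.

Part (a) follows by substitution. For (b), take

$$-\tfrac32\delta<b_1<-\delta,\qquad |b_2|<\tfrac16\delta,\qquad \tfrac16\delta<b_j<\tfrac12\delta\quad(j\ge3).$$

Define $y=(u,v)$ by

$$u_1-v_1=-b_2,\qquad u_1+v_1=-b_1+2(1-\varepsilon)b_2,\qquad u_2=v_2=0,$$

and $u_j=b_j-b_2$, $v_j=0$ for $j\ge3$. Substitution gives $Ey=b$. Both $2u_1$ and $2v_1$ are within $3|b_2|<\delta/2$ of $-b_1$, so $u_1,v_1\in(0,\delta)$. Also $u_j\in(0,\delta)$ for $j\ge3$. $\square$

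From now on, given $0<\delta<L$, we abbreviate

$$\alpha=\psi_r(g(r)),\qquad\beta=\psi_r(\delta),\qquad\gamma=\psi_r(L).$$

For small $r$ we have $1>\alpha>\beta>\gamma>0$. We first treat all solvable equations.

**Theorem 2.5.** *Fix $N\ge2$, $\theta$ and $g$. The scheme converges for every solvable (GAVE) in $N$ unknowns if and only if, for all $0<\delta<L$,*

$$1-(N-1)\,\psi\Big(\frac{g(r)}r\Big)>2\,\psi\Big(\frac\delta r\Big)-N\,\psi\Big(\frac Lr\Big)\quad\text{for all sufficiently small } r. \tag{H1}$$

*If (H1) fails, then the scheme fails on an (AVE) with a nonempty bounded solution set, for every $M$ that bounds this set.*

*Proof.* Assume (H1), and suppose that $\bar z\in\Omega\setminus Z$. Take $y\in Z$. Choose $\delta$ below the positive entries of $\bar z$, and $L>\delta$ above the entries of $y$. Since $s(\bar z)\ge d(\bar z)\ge1$, for small $r$ we have

$$V_r(\bar z,\delta)=d(\bar z)(1-\beta)+s(\bar z)(\alpha-\beta)\ge1+\alpha-2\beta,$$

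$$V_r(y,L)=s(y)(\alpha-\gamma)\le N(\alpha-\gamma). \tag{4}$$

Lemma 2.3 gives $1-(N-1)\alpha<2\beta-N\gamma$ along a sequence $r\to0$. This contradicts (H1).

Conversely, suppose that the inequality in (H1) fails for some $\delta<L$ along a sequence $r_k\to0$. Take the equation and the point $y$ of Lemma 2.4(a). By Theorem 2.2, minimizers converge to some $\bar z$ along a subsequence.

If $\bar z\in Z$, then $\bar z$ has $N$ positive entries, all greater than $L$. Lemma 2.3, now with $t=L$ and $t'=\delta$, gives

$$N(\alpha-\gamma)<1+\alpha-2\beta$$

for the late terms of that subsequence. This is the inequality that was assumed to fail. Hence $\bar z\notin Z$. $\square$

We next treat typical right-hand sides. Call the equation *nondegenerate* if every point of $X_0$ has at least $N$ positive entries. When $m=N$, this holds for all $b$ outside the finitely many proper subspaces spanned by $N-1$ columns of $E$.

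**Theorem 2.6.** *Fix $N\ge2$, $\theta$ and $g$. The following are equivalent.*

*(i) For all $0<\delta<L$,*

$$\theta\Big(\frac{g(r)}r\Big)>N\Big(\psi\Big(\frac\delta r\Big)-\psi\Big(\frac Lr\Big)\Big)\quad\text{for all sufficiently small } r. \tag{H2}$$

*(ii) The scheme converges for every solvable nondegenerate (GAVE) in $N$ unknowns.*

*(iii) For every $A\in\mathbb R^{N\times N}$, the scheme with $M=\infty$ converges for almost every $b$ for which (AVE) is solvable.*

*Proof.* Assume (i), and suppose that $\bar z\in\Omega\setminus Z$ for a nondegenerate equation. Choose $y$, $\delta$ and $L$ as in the previous proof. Then

$$V_r(\bar z,\delta)=d(\bar z)(1-\alpha)+\big(d(\bar z)+s(\bar z)\big)(\alpha-\beta)\ge1-\alpha+N(\alpha-\beta).$$

Together with (4), Lemma 2.3 gives $1-\alpha<N(\beta-\gamma)$ along a sequence $r\to0$, contradicting (H2). This proves (ii). The observation before the theorem shows that (ii) implies (iii).

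Finally, suppose that the inequality in (H2) fails for some $\delta<L$ along $r_k\to0$. Take any $b$ in the open set of Lemma 2.4(b), with its point $y$. Let $\bar z$ be a limit of minimizers along a subsequence. If $\bar z\in Z$, then Lemma 2.3 with $t=L$ and $t'=\delta$ gives

$$N(\alpha-\gamma)<1-\alpha+N(\alpha-\beta).$$

Again this is the inequality that was assumed to fail. So the scheme fails on an open set of solvable right-hand sides, and (iii) is false. $\square$

Let $c_N\ge0$ be the solution of $\psi(c_N)=1/(N-1)$. It equals $N-2$ for $\theta^1$ and $\ln(N-1)$ for $\theta^2$.

**Corollary 2.7.** *For every $\theta$, condition (H1) holds if $\liminf g/r>c_N$ and fails if $\liminf g/r<c_N$. For $\theta^1$ and $\theta^2$, conditions (H1) and (H2) are those in the table of Section 1.*

*Proof.* The right side of (H1) tends to 0, which gives the first assertion. Put $h=g-c_Nr$.

For $\theta^1$, the left side of (H1) is $h/(g+r)$. The right side divided by $r$ tends to $2/\delta-N/L$, which can be made arbitrarily large. So (H1) means that $h/(r(g+r))\to+\infty$. The reciprocal of this quantity is $r+(N-1)r^2/h$, so the condition is $h/r^2\to+\infty$. In the same way, (H2) means that $g/(r(g+r))\to+\infty$, that is, $g/r^2\to+\infty$.

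For $\theta^2$, the left side of (H1) is $1-\exp(-h/r)$, and the right side is asymptotic to $2\exp(-\delta/r)$. For $t\ge0$ we have

$$\tfrac12\min(1,t)\le1-\exp(-t)\le\min(1,t).$$

Since $\delta$ is arbitrary, (H1) means that for every $\delta>0$ we eventually have $h\ge\exp(-\delta/r)$. As $h\to0$, this says that $h$ is eventually positive and $r\ln h\to0$. The argument for (H2) is the same with $g$ in place of $h$. $\square$

Each individual equation also has a threshold of its own. Let $s^*=\min_{z\in Z}s(z)$ be the number of nonzero components of a sparsest element of $S$. Define

$$\rho=\max\Big(\{0\}\cup\Big\{\frac{s^*-s(z)}{d(z)}:z\in X_0\setminus Z\Big\}\Big).$$

**Proposition 2.8.** *Suppose that $g/r\to c\in[0,\infty]$, and set $\psi(\infty)=0$. If $\rho\,\psi(c)<1$, then $\Omega\subset Z$. If $\rho\,\psi(c)>1$, then $\Omega\cap Z=\emptyset$.*

*Proof.* Letting $k\to\infty$ in Lemma 2.3 shows that every $\bar z\in\Omega$ minimizes $d+\psi(c)s$ over $X_0$. For $\bar z=0$ this is trivial. The minimum of this function over $Z$ is $\psi(c)s^*$. In the first case, every point of $X_0\setminus Z$ has a larger value. In the second, some such point has a smaller value. $\square$

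*Remark 1.* We have $\rho\le\max(s^*-1,0)$, so the threshold of an equation is bounded in terms of sparsity alone. The worst value $\rho=N-1$ occurs even for well-conditioned equations. Consider (AVE) with

$$A=3I-\tfrac1N(e-e_1)e_1^T,\qquad b=-4e_1,\qquad M\ge2 .$$

The singular values of $A$ lie in $[5/2,7/2]$. The unique solution is $x_1=-1$, $x_j=-1/(4N)$ for $j\ge2$, and $X_0$ contains $(2e_1,2e_1)$. So $\rho=N-1$, and for $g=cr$ with $0<c<c_N$ no limit point is a solution.

The last theorem of this section says which solutions are selected.

**Theorem 2.9.** *Assume (H1). Then $s(\bar z)=s^*$ for every solvable (GAVE) in $N$ unknowns and every $\bar z\in\Omega$ if and only if, for all $0<\delta<L$,*

$$N(\alpha-\beta)>(N-1)(\alpha-\gamma)\quad\text{for all sufficiently small } r. \tag{H3}$$

*Condition (H3) always holds for $\theta^1$ and $\theta^2$. It holds for every $\theta$ when $g=O(r)$.*

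*Proof.* Suppose that $\bar z\in\Omega\subset Z$ and $y\in Z$ satisfy $l=s(\bar z)>s(y)$. Choose $\delta$ and $L$ as in the first part of the proof of Theorem 2.5. Lemma 2.3 gives $l(\alpha-\beta)<(l-1)(\alpha-\gamma)$ along a sequence. Since $l\le N$, this contradicts (H3).

Conversely, let the inequality in (H3) fail for some $\delta<L$ along $r_k\to0$. Consider the (AVE)

$$|x_1|=\frac{(2L-\delta)x_1+4L\delta}{2L+\delta},\qquad 2x_j-|x_j|=x_1\quad(1<j<N),\qquad 2x_N-|x_N|=\frac{\delta(2L-x_1)}{2L+\delta}.$$

Its only solutions are $x'=(2L,\dots,2L,0)$ and $x''=(-\delta,-\delta/3,\dots,-\delta/3,\delta)$. Suppose that minimizers converge to the pair of $x'$ along a subsequence of $r_k$. Apply Lemma 2.3 with $y$ the pair of $x''$, $t=L$ and $t'=\delta$. It gives $(N-1)(\alpha-\gamma)<N(\alpha-\beta)$, a contradiction. So the pair of the less sparse solution $x''$ belongs to $\Omega$.

Finally, (H3) follows from

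$$\psi_r(\delta)=o(\psi_r(g))\qquad\text{for every }\delta>0. \tag{5}$$

The ratio $\psi_r(\delta)/\psi_r(g)$ equals $(g+r)/(\delta+r)$ for $\theta^1$ and $\exp((g-\delta)/r)$ for $\theta^2$. Both tend to 0. If $g=O(r)$, then $\psi_r(g)$ stays away from 0, and (5) holds again. $\square$

## 3 Error estimate

We begin with the complementarity error. For $\theta\ge\theta^1$ and $g/r\to\infty$, Lemma 3.1 of [1] gives $u_iv_i=O(rg)$. In fact this error vanishes for small $r$.

**Proposition 3.1.** *Suppose that the scheme converges and that one of the following holds:*

*(i) $g/r\to\infty$;*

*(ii) $\theta$ is strictly concave and $\liminf g/r>0$;*

*(iii) the equation is nondegenerate.*

*Then, for all sufficiently small $r$, every $(u,v)\in S_r$ satisfies $u\perp v$.*

*Proof.* Suppose not. Then there are an index $i$ and a set $\mathcal I$ of bases such that, along a sequence $r\to0$, the polytope $Q_{\mathcal I}(g)$ lies in $S_r$ and contains a point with $u_i,v_i>0$. The average $z=(u,v)$ of the nonnegative points $z_J(g)$, $J\in\mathcal I$, then also has $u_i,v_i>0$.

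This average has the form $z=\bar z+gq$, with $q$ and $\bar z=(\bar u,\bar v)\in\Omega\subset Z$ fixed. Consequently $u_i,v_i\ge\mu g$ for some $\mu>0$ and all small $r$ in the sequence.

Put $\sigma_r(t,t')=\theta_r(t)+\theta_r(t')-\theta_r(t+t')$. By concavity, $\sigma_r$ is nonnegative and nondecreasing in each argument. With $a=u+v$ and $\bar a=\bar u+\bar v$, we have

$$F_r(z)=\sum_{l=1}^N\big(\sigma_r(u_l,v_l)-\psi_r(a_l)\big).$$

Choose $\delta>0$ with $2\delta$ below every positive entry of $\bar a$. By convexity, $\psi_r$ is Lipschitz on $[2\delta,\infty)$ with constant $\psi_r(\delta)/\delta=o(1)$. From $F_r(z)\le F_r(\bar z^{[g]})$ and $a\ge ge$ we obtain

$$\sigma_r(u_i,v_i)\le\sum_{l:\,\bar a_l>0}\big(\psi_r(a_l)-\psi_r(\bar a_l)\big)=o(g). \tag{6}$$

In cases (i) and (ii), the left side is at least $2\theta(\mu g/r)-\theta(2\mu g/r)$, which stays away from 0. This contradicts (6).

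In case (iii) we have $\bar a_i>0$, so one of $u_i,v_i$ eventually exceeds $2\delta$. For small $r$, concavity gives $\theta_r(\mu g)\ge\theta(\mu g)\ge\theta(1)\mu g$. Hence

$$\sigma_r(u_i,v_i)\ge\sigma_r(\mu g,2\delta)\ge\theta(1)\mu g-o(g),$$

which again contradicts (6). $\square$

We can now bound the error from both sides.

**Theorem 3.2.** *Suppose that the scheme converges, and let $K$ be as in Theorem 2.2. For all sufficiently small $r$, every $z=(u,v)\in S_r$ satisfies, with $x=u-v$,*

$$\operatorname{dist}_\infty(x,S)\le\operatorname{dist}(z,Z)\le Kg(r).$$

*If $b\neq0$, it also satisfies*

$$\operatorname{dist}(z,Z)\ge g(r).$$

*In each case of Proposition 3.1 the two distances are equal.*

*Proof.* The first inequality is the triangle inequality, and the second follows from Theorem 2.2. For real $t,t'$ we have $|t^+-t'^+|+|t^--t'^-|=|t-t'|$. So the two distances agree when $u\perp v$.

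Suppose that $\operatorname{dist}(z,Z)<g$. By (1), $|Ez-b|<gw$ in every row. If $u_i+v_i>g$ for some $i$, we could slightly lower a positive entry of this pair. That would preserve feasibility and decrease $F_r$. Therefore $u+v=ge$, so $\|z\|=g$ and $|b|\le2gw$. For $b\ne0$ this is impossible when $r$ is small. $\square$

Put $\operatorname{err}(r)=\sup_{z\in S_r}\operatorname{dist}(z,Z)$, and let $\Theta(\cdot)$ denote exact order.

**Corollary 3.3.** *Consider solvable equations in $N$ unknowns with $b\ne0$.*

*(a) For every $\theta$ and every $c>c_N$, the choice $g=cr$ gives $\operatorname{err}(r)=\Theta(r)$, and all limits are sparsest elements of $S$. If $N\ge3$, every $g$ satisfying (H1) gives $\liminf\operatorname{err}(r)/r\ge c_N>0$.*

*(b) On nondegenerate equations, $\theta^1$ with $g=r^p$, $0<p<2$, gives $\operatorname{err}(r)=\Theta(r^p)$. With $\theta^1$, no $g$ gives $O(r^2)$ on all of them.*

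*(c) On nondegenerate equations, $\theta^2$ with $g=\exp(-r^{-p})$, $0<p<1$, gives $\operatorname{err}(r)=\Theta(g)$. With $\theta^2$, no $g$ gives a bound $O(\exp(-a/r))$, $a>0$, on all of them.*

*Proof.* Part (a) and the rates in (b) and (c) follow from Theorems 2.5, 2.6, 2.9 and 3.2 and Corollary 2.7.

A function $g$ achieving one of the excluded rates would satisfy (H2), by Theorem 2.6. The lower bound of Theorem 3.2, applied to a single equation, would also give $g=O(r^2)$ in (b) and $g=O(\exp(-a/r))$ in (c). Both contradict Corollary 2.7. $\square$

## 4 Algorithm

The algorithm of [1] solves $(P_r)$ for decreasing values of $r$. Its Remark 4 proposes a heuristic final step, which needs $A-\operatorname{diag}(\operatorname{sign}x)$ to be invertible. The following final step needs no such assumption.

**Proposition 4.1.** *Suppose that the scheme converges, and let $r<r_0$ with $r_0$ as in the proof of Theorem 2.2. If $z_J(g)$ is an optimal vertex of $(P_r)$, then $z_J(0)\in\Omega\subset Z$. Thus one nonsingular linear system yields an exact solution.*

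*Proof.* By the choice of $r_0$, the set $\{J\}$ is recurrent. $\square$

Global optimality is hard to verify, so we replace it by a test on the objective value. The proof uses Hoffman's bound orthant by orthant, a standard argument found for instance in [9, Proposition 3]. An estimate similar to the first one in (7) appears, for a different smoothing scheme, in [8, Proposition 3.6].

**Lemma 4.2** (Hoffman [12]). *For every matrix $R$ there is a constant $H$ such that, whenever $P=\{y:Ry\le p\}$ is nonempty,*

$$\operatorname{dist}_\infty(x,P)\le H\|(Rx-p)^+\|_\infty\qquad\text{for all } x.$$

**Theorem 4.3.** *Suppose that $g(r)\ge cr$ with $c>c_N$. Put $\kappa=1-(N-1)\psi(c)$, fix $0\le\eta<\kappa$, and define $\tau$ by $\psi(\tau)=(\kappa-\eta)/2$. Let $z=(u,v)\in X_g$ satisfy $F_r(z)\le\eta$, as does every feasible point whose value is within $\eta$ of the optimum. Then $x=u-v$ satisfies*

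$$\min(u,v)\le\tau r\,e,\qquad \big|Ax+B|x|-b\big|\le(g+2\tau r)\,w. \tag{7}$$

*Moreover, there are $K',r_1>0$, independent of $z$ and $r$, with the following property. If $r<r_1$ and $D$ is a diagonal $\pm1$ matrix with $Dx\ge0$, then the polyhedron*

$$\{y:(A+BD)y=b,\ \ 0\le Dy\le Me\}\subset S \tag{8}$$

*contains a point within $K'g(r)$ of $x$. In particular, one linear program yields an exact solution.*

*Proof.* For $y\in Z$ the point $y^{[g]}$ is complementary, so $F_r(y^{[g]})<0$. Thus the optimal value is negative, which proves the claim about nearly optimal points.

Every pair contributes at least $-\psi_r(g)\ge-\psi(c)$ to $F_r(z)$. Hence, for each $i$,

$$\eta\ge F_r(z)\ge\kappa-2\psi_r(\min(u_i,v_i)).$$

This gives the first part of (7). The second follows from $u+v-|x|=2\min(u,v)$.

For each $D$, the image of $\{y:0\le Dy\le Me\}$ under $A+BD$ is a polyhedron, so it is closed. If it does not contain $b$, it lies at a positive distance from $b$. There are finitely many matrices $D$, and the residual in (7) is $O(g)$ uniformly in $z$. So (8) is nonempty for small $r$ whenever $Dx\ge0$. Lemma 4.2 then gives the distance bound. $\square$

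*Remark 2 (The tolerance is sharp).* Take $g=cr$ and the equation of Remark 1, with $y=(2e_1,2e_1)$. For small $r$ we have $F_r(y^{[g]})=\kappa-2\psi_r(2)<\kappa$. Yet $y^{[g]}\to y\notin Z$. So the test is not valid with $\eta=\kappa$.

Local optimality cannot replace this test.

**Proposition 4.4.** *Let $M=\infty$, let $\theta$ be strictly concave, and assume (5). The last two hypotheses hold for $\theta^1$ and $\theta^2$. Then the limit points, as $r\to0$, of local minimizers of $(P_r)$ are exactly the vertices of $X_0$.*

*Proof.* By strict concavity, every local minimizer is a vertex $z_J(g)$. A limit of such points lies in $X_0$ and has the form $z_J(0)$, so it is a vertex of $X_0$.

Conversely, let $y$ be a vertex of $X_0=\{z\ge0:Ez=b\}$. It is the only point of $X_0$ with its support. Choose $\delta>0$ below its positive entries. For small $r$, let $z^r$ minimize $F_r$ over $X_g\cap\{z:\|z-y\|\le\delta\}$, a compact set that contains $y^{[g]}$.

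Let $\hat z\in X_0$ be a limit point of $z^r$. Its support contains that of $y$, so $d(\hat z)\ge d(y)$ and $s(\hat z)\ge s(y)$. Lemma 2.1, condition (5) and the inequality $F_r(z^r)\le F_r(y^{[g]})$ give

$$\big(d(\hat z)-d(y)\big)+\big(s(\hat z)-s(y)\big)\psi_r(g)\le o(\psi_r(g))$$

along a sequence. Since $0<\psi_r(g)<1$, both differences vanish. So the supports agree and $\hat z=y$.

Hence $z^r\to y$. For small $r$ the added constraint is inactive, and $z^r$ is a local minimizer of $(P_r)$. $\square$

*Remark 3.* Let $A$ be any nondiagonal matrix whose singular values exceed 1. Choose $i$ such that $Ae_i$ is not a multiple of $e_i$, and consider (AVE) with $b=-2e_i$. The columns $Ae_i-e_i$ and $-Ae_i-e_i$ of $E$ are independent, so $(e_i,e_i)$ is a vertex of $X_0$. Under the hypotheses of Proposition 4.4, some local minimizers therefore give $x\to0$, which is not a solution.

## Conclusion and Perspectives

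For global minimizers, the hypothesis $g(r)/r\to\infty$ of [1] can be replaced by (H1) for all solvable equations and by (H2) for nondegenerate ones. Neither condition can be weakened. Together with the two-sided error estimate, they determine the convergence rates of the scheme.

These results do not make the concave problems easy to solve. It would be useful to find classes of matrices for which successive linearization, started from a suitable point, reaches the level $F_r\le\eta$ of Theorem 4.3.
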